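# Spider Solitaire is NP-Complete with One Suit and Three Piles

Claude

*Autonomous unpublished manuscript*

## Spider Solitaire

We show that generalized Spider Solitaire is NP-complete with three piles, one suit and no duplicate cards. We also show that the ordinary game, with ten piles and a 54-card layout, is NP-hard when the only quantity allowed to grow is the number of cards in a suit, the extra cards going to the deck.

The closest earlier result is the NP-completeness theorem of Stern [1], which adapts Helmert's proof for FreeCell [2]. Stern's reduction uses two copies of four suits, and its number of piles grows with the formula. We know of no earlier hardness result for one suit or for a bounded number of piles. Other solitaire games can behave quite differently: Klondike is NP-complete with three suits but is solvable in polynomial time with one [3].

From [1, 2] we keep the plan of selecting literals, testing clauses and burying the unused cards. Those reductions give each variable and clause its own piles, whereas ours writes the formula into the order of the deck. A second reduction needs no deck but uses many piles. It treats empty piles as a reusable resource measured by pathwidth, an idea that Gurski, Rethmann and Wanke [4] used for pallet stacking.

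The rules are as follows. Each card starts in a *tableau pile* or in the *deck*.

- A *run* consists of one or more cards of one suit lying consecutively in a pile, with values falling by one toward the top. Its highest-valued card is its *head*.
- A *move* takes a run from the top of a pile. The run is put on an empty pile, or on a top card, of any suit, whose value is one greater than that of the head.
- A *deal* puts one card from the deck on each pile, from left to right. Some versions forbid dealing while a pile is empty. Our results hold under either convention.
- When the top of a pile is a run containing every value, that run is removed.
- The game is won when no cards remain.

As in [1], the player knows the location of every card.

## Spider Solitaire task

A **pack** is a fixed list of $k\ge1$ suits, with repetitions allowed. It is a **one-suit pack** if all its entries are equal. For a **suit length** $n$, each entry supplies one card of each value $1,\dots,n$.

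A **task** distributes these $kn$ cards among $w$ piles, which may be empty, and a deck of $wd$ cards. We call $w$ the **tableau width** and $d$ the **deck height**. The task has an **$m$-card layout** if the piles initially hold $m$ cards, laid out in rows from left to right, so that their heights differ by at most one.

**Theorem 1.** *Fix a pack with $k$ entries, a width $w\ge3$, and an integer $m\ge 2w$ divisible by $\gcd(k,w)$. It is NP-hard to decide whether a task of width $w$ with an $m$-card layout can be won. For a one-suit pack the problem is NP-complete.*

The divisibility condition is needed for such tasks to exist, since $kn=m+wd$. The ordinary game, whether played with one, two or four different suits, is the case $k=8$, $w=10$, $m=54$.

**Theorem 2.** *For every fixed pack, it is NP-hard to decide whether a task of deck height $0$ can be won, when the width and the pile heights are unrestricted. For $k=1$ the problem is NP-complete.*

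**Theorem 3.** *For a fixed one-suit pack, fixed width and fixed deck height, whether a task can be won is decidable in polynomial time.*

By Theorems 1 and 2, neither the bound on the width nor the bound on the deck height can be dropped from Theorem 3 unless P = NP.

For packs with different suits we prove hardness only. Membership in NP for the four-suit pack is stated in [1], and we neither use nor reprove that statement.

## Spider Solitaire Domain

A **position** records the piles and the remaining deck. A card is **mismatched** if it lies directly on a card whose value is not one greater than its own. An **event** is a deal, a removal, or a move whose head is mismatched.

Moves and removals create no mismatches. A card can therefore become mismatched only at the start or when it is dealt, and every play contains at most $d+k+kn$ events.

Call a card in the tableau **loose** if neither it nor any card above it is mismatched. Between two events only loose cards move, and the set of loose cards does not change. With a one-suit pack, the loose cards of a pile, if there are any, form a run.

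## Proof: The upper bounds

**One suit and fixed width.** A run is determined by its highest and lowest values, so at most $(n^2+1)^w$ positions can occur between consecutive events. A shortest solution repeats no position and hence has polynomial length. This gives membership in NP in Theorem 1.

**One copy of one suit and no deck.** Here the order of the piles is irrelevant. Each loose card $x$ lies on $x+1$ or at the bottom of a pile. Between two events, the position is therefore determined by the set $U$ of loose cards at the bottoms of piles.

To pass from $U$ to another such set $U'$, first move each $x\in U\setminus U'$ onto $x+1$. Then move each card of $U'\setminus U$ to an empty pile. In both cases the card takes with it the run that it heads.

The first moves are legal because $x+1$ carries $x$ in the target position. It thus carries no mismatched card, and it is a top card while $x$ is elsewhere. The remaining moves are legal because they use no more piles than the target position does. If the suit is completed on the way, the game is won. So $n$ moves suffice between events, which gives membership in NP in Theorem 2.

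**One suit, fixed width and fixed deck height.** Every pile consists of an unmoved bottom part of its initial contents, followed by cards of which at most $d$ are mismatched. The latter cards form at most $d+1$ runs. There are consequently at most
$$(d+1)\bigl((kn+1)(n^2+1)^{d+1}\bigr)^w$$
reachable positions. Searching them proves Theorem 3.

## Proof: Spider Solitaire of fixed width at least three is NP-Hard

We reduce from 3SAT. Let the formula have variable set $V$ and clause set $C$. Call the first three piles $K$, $A$ and $B$, and call any others *side piles*.

The formula is encoded by the *working cards*. These are the cards $1,\dots,M$ of the first entry of the pack, and we name them by their values. They are divided into intervals called *chains*. Each chain $X$ is divided into intervals $X_0,X_1,\dots$ called *blocks*, in increasing order of value. The *head* of a block is its highest card. Every block has $w$ cards, except for one block $Z_1=\{z\}$, which is placed on $K$ beforehand.

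We use the following chains:

- the chain $Z$;
- a chain $O$ for each occurrence of a literal in a clause;
- a *selector* $F$ and a *shutter* $S$ for each variable and each clause;
- a number of *lid* chains.

To **deal a block on a pile** is to make that block the next $w$ cards of the deck, ordered so that its head lands on the named pile. To **put a lid on a pile** is to deal on it the first block of a new lid chain. To **send $X$ to a pile** is to deal on it the block following the highest block of $X$ used so far.

We will write a schedule of such deals. Each chain consists of the blocks that the schedule mentions (together with $Z_1$ in the case of $Z$), and numerical values are assigned at the end.

**The pool.** In the intended solution, each newly dealt block is at once gathered onto its head in $w-1$ moves. It then behaves like a single card added to a single pile. The *carrier* of a chain is the longest run headed by the chain's highest card in the tableau. When a chain is sent, the intended solution moves its old carrier onto the new block.

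The schedule keeps an ordered list of chains, the *pool*, which is initially empty. Their carriers are meant to be stacked at the top of one of $K,A,B$. For $P\in\{K,A,B\}$ we use two routines.

- **Park on $P$.** Unless the pool is already on $P$, send its members to $P$, from the top down.
- **Park on $P$ with $X$ on top.** First park on another of the three piles. Then send the members to $P$ from the top down, except that $X$ is sent to the third pile. Finally send $X$ to $P$.

Played as intended, these routines disturb no other cards. The location and order of the pool are computed from the schedule alone. The player is not obliged to play as intended, and the converse direction of the proof will not assume it.

**Variable and clause groups.** The schedule begins with one group of deals for each variable, followed by one group for each clause. A variable group has $q=2$ *sites*, one for each of its literals, and uses $(P,Q)=(A,B)$. A clause group has $q=3$ sites, one for each of its occurrences, and uses $(P,Q)=(B,A)$. A group with selector $F$ and shutter $S$ runs as follows.

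*Start.* Park on $Q$. Deal $F_0$ on $K$, then $S_0$ on $K$. The head of $F_0$ is the *key* of the group.

*Site $i$, for $i=1,\dots,q$.*

1. Park on $K$. In a variable group, deal $O_1$ on $P$ for every occurrence $O$ of the site's literal.
2. Deal $F_{2i-1}$ on $P$, then $F_{2i}$ on $Q$.
3. In a clause group, deal $O_0$ on $P$, where $O$ is the site's occurrence.
4. Put a lid on every side pile. Park on $P$, send $S$ to $Q$, and park on $Q$.
5. In a variable group, take the chains $O$ of step 1 in reverse order, deal $O_2$ on $Q$, and add $O$ to the top of the pool. In a clause group, park on $Q$ with $O$ on top.
6. Put a lid on $P$. Park on $P$ and send $S$ to $K$.

*Finish.* Park on $K$. Deal $F_{2q+1}$ on $P$. Put a lid on every pile except $K$. Add $S$ to the bottom of the pool.

The purpose of a group is to make the player leave part of $F$ on $P$ at some site, where it can receive the key. In a variable group this traps the blocks $O_1$ beneath it. In a clause group it can receive the key only after the head of $O_0$ has been cleared from above it.

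**The test.** After the last group, park on $A$ and deal $Z_0$ on $K$. We call this last deal the *test*.

**The clean-up.** Park on $K$ and add $Z$ to the bottom of the pool. Call a block a *deposit* if it is a lid, a block $F_{2q+1}$, or a block dealt on $P$ in steps 1–3. Treat $A$ first, then $B$, then the side piles. For each pile, take its deposits in the reverse of the order in which they were dealt.

- For a lid or a block $F_{2q+1}$, send its chain to $K$ and add the chain to the top of the pool.
- For any other deposit, park on $K$ with its chain on top.

The second instruction makes sense because each $O$ entered the pool in a variable group, and $F_{2q+1}$ is treated before the other deposits of $F$.

Every chain is now in the pool. Order the chains from the top of the pool to the bottom, and give them increasing intervals of values in this order. End the schedule by sending each to $B$, in the same order.

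For fixed $w$ there are $O(|V|+|C|)$ chains and parking routines, so $M=O((|V|+|C|)^2)$. Also $M\equiv1\pmod w$ and $z\le M-w$.

**The reserve.** Let $n$ be the least integer with $n\ge M+m+2$ and $kn\equiv m\pmod w$. List the cards that are not working cards as $c_1,c_2,\dots$. The list begins with the values $M+1,\dots,n$ of the first entry of the pack, and continues with each other entry in increasing order. The value of $c_i$ is thus congruent to $M+i$ modulo $n$.

Together with $z$, these *reserve cards* number $m+ew$ for some $e\ge0$. They form the initial layout and the first $e$ deals, after which the schedule begins.

Consider the tableau after these $e$ deals, and let layer $\ell$ consist of the $\ell$-th place from the top of each pile. Every layer is full except possibly the deepest, which occupies the leftmost piles. Reading the layers from the top, each from left to right, name the places in odd layers $a_1,a_2,\dots$ and those in even layers $b_1,b_2,\dots$. Put $z,c_1,c_2,\dots$ in the places
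$$a_1,\ a_2,\ b_1,\ a_3,\ b_2,\ a_4,\ b_3,\ \dots,$$
skipping those that do not exist.

| | $K$ | $A$ | $B$ |
|---|---|---|---|
| layer 1 | $z$ | $c_1$ | $c_3$ |
| layer 2 | $c_2$ | $c_4$ | $c_6$ |
| layer 3 | $c_5$ | $c_7$ | $c_9$ |
| layer 4 | $c_8$ | $c_{10}$ | $c_{12}$ |

*Figure 1: The top of a deep reserve for $w=3$.*

This arrangement has three properties.

**(R1)** *Indices increase down each pile, and $c_i,c_{i+1}$ lie in different piles.* The places $a_j,b_j,a_{j+w}$ lie one beneath another and occur in that order in the list. Consecutive existing places in the list have subscripts differing by 1 or 2, and $w\ge3$.

**(R2)** *Layer 1 consists of $z,M+1,M+3,\dots,M+2w-3$, and $z$ lies on $M+2$.* This holds because the first two layers are full.

**(R3)** *In each of the layers $1,\dots,e+1$, every card is mismatched and no two cards have consecutive values.* Each of these layers has a full layer beneath it, since $m\ge2w$. Hence no place is skipped between two of its places, and the indices of its reserve cards differ by amounts between $2$ and $2w$. By (R1) and the order of the list, the same bounds hold for a reserve card and the card directly beneath it. Since $n>2w+1$, the corresponding values are not consecutive. The card $z$ is covered by (R2) and $z<M$.

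By (R3), no move is possible before the first block is dealt. The construction takes polynomial time. We now prove that the task can be won exactly when the formula is satisfiable.

**A satisfying assignment gives a solution.** In each variable group choose the site of the false literal. In each clause group choose the site of one true literal. Gather every block, and move the carrier whenever a chain is sent. In addition, play as follows.

- In step 2 and in the finish, move the carrier of $F$ onto each new block of $F$. There are two exceptions: $F_0$ stays on $K$, and at the chosen site the run on $P$ is not moved onto $F_{2i}$.
- In step 5 of an unchosen variable site, move each $O_1$ onto $O_2$. The reversed order puts each $O_1$ on top of $P$ when it is needed.
- After step 5 of the chosen clause site, move $O_0$ onto the carrier of $O$. The literal is true, so this carrier ends with $O_1$ and the move is legal.
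- At the chosen site of either kind of group, just before step 6, move $F_0$ from $K$ to $P$.

The last move is legal because the shutter and the pool are on $Q$, while the top run of $P$ ends with $F_1$. Step 6 then leaves the carrier of $F$ on top of $Q$, ready for the next site or the finish, as it does at every site.

After each group, $K$ holds nothing above $z$ except the pool. At the test, the head of $Z_0$ therefore lands on $z$.

In the clean-up, every working card outside the pool belongs to a run headed by a deposit that has not moved. When the turn of such a deposit comes, the later deposits on its pile have gone, so its run is on top.

- A lid or a block $F_{2q+1}$ heads a carrier, which is sent to the pool.
- A remaining $F_{2i-1}$ fits on the carrier of $F$, which ends with $F_{2i}$.
- A remaining $O_1$ fits on the carrier of $O$, which ends with $O_2$.
- A remaining $O_0$ lies on $B$. Since $A$ has already been treated, the carrier of $O$ now ends with $O_1$, and $O_0$ fits on it.

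Make these moves. All the dealt cards of each chain then form one run. In the final round, after sending a chain to $B$, move its carrier onto the next chain, which is on top of $K$. The round ends with the run $M,\dots,1$ on $B$.

Move this run onto $c_1$, the enlarged run onto $c_2$, and so on. By (R1), the next reserve card is always on top of a different pile. Whenever a suit is removed, begin again with the next reserve card, which has value 1. This wins the game.

**A solution gives a satisfying assignment.** Consider any winning play, from the deal of the first block onward.

As long as layer 1 is in place, no pile is empty and all deeper cards are hidden. By (R3), no run extends from layer 1 into layer 2. The possible top cards are the working cards and $M+1,M+3,\dots,M+2w-3$. Their values are distinct and less than $n$. It follows that no suit can be removed, no reserve card can move, and a run with head $x$ can move only onto the card $x+1$.

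Thus $z$ must eventually move, and it is the first card of layer 1 to do so. This happens after the test, since $z+1$ is dealt only in the clean-up. Everything below concerns the play before $z$ moves.

Call a working card $x$ in the tableau **joined** if it lies directly on $x+1$. A joined card stays joined, and an unjoined card has never moved. A card $x$ can become joined, by a move or by a deal, only when $x+1$ is a top card.

The **anchor** of $x$ is the head of the longest run containing $x$. Say that $y$ **covers** $x$ if both are unjoined and $y$ was dealt later than $x$ on the same pile. Here $z$ counts as dealt on $K$ before all blocks. We use two facts.

**(F1)** The head of a block cannot be joined before the next block of its chain is in the tableau. Up to the test, the highest dealt card of every chain is therefore unjoined. In particular, the heads of all lids are unjoined, and every anchor lies in the chain of its card.

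**(F2)** While $x$ is covered, it cannot move, and no card with anchor $x$ is a top card. Indeed, the covering card lies above the whole run headed by $x$.

**Claim 1.** *Every key is joined before the test.*

Otherwise a key still lies above $z$ on $K$. The head $z-1$ of $Z_0$ then lands unjoined and covers $z$. By (F2), $z$ cannot move or become a top card until $z-1$ is joined. But $z-1$ cannot be joined until $z$ is a top card. So $z$ never moves, a contradiction.

**Claim 2.** *The key $f$ of a group is joined at some site $i$, after $S$ is sent to $Q$ in step 4 and before the lid of step 6. At that moment the anchor $h$ of $f+1$ is a card that landed on $P$ in step 2 of site $i$.*

Since $f+1$ is dealt after $f$, the key is joined by a move. Let $t$ be the moment just before this move. By (F2), neither $f$ nor $h$ is covered at time $t$. Moreover, $h$ is a card of $F$ greater than $f$, and it is not on $K$.

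Once all the lids of the finish have been dealt, one of them would cover $h$. So $t$ is earlier than that. Until then, blocks of $S$ are dealt only at the start and in steps 4 and 6. The head of the latest one is unjoined by (F1), and it would cover $f$ if it were on $K$. Hence $t$ lies between the two sendings of $S$ at some site $i$.

Between these two sendings no card of $F$ is dealt, and

$(*)$ every unjoined card of $F$ on $Q$ or on a side pile is covered.

The covering card is the head of the shutter or of a lid from step 4. Therefore $h$ is on $P$. Since $h$ is not covered, no lid has been put on $P$ since $h$ was dealt. So $h$ comes from site $i$, and $t$ precedes the lid of step 6. This proves the claim.

Call this site the *selected* site of the group, and keep the notation $f,h,t$.

**Claim 3.** *If $O$ is an occurrence of the literal at the selected site of a variable group, then the head of $O_0$ is not joined before the test.*

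We first show that $h$ stays unjoined until the test. Suppose that it is joined between $t$ and the lid of step 6. At that moment the anchor $h'$ of $h+1$ is an uncovered card of $F$ on a pile other than $P$. By $(*)$ it is on $K$. But $h'$ was dealt after $f$ and before $t$, and it is still unjoined. It therefore covered $f$ at time $t$, which is impossible. From the lid of step 6 until the test, $h$ is covered and cannot be joined.

The head of $O_1$ was dealt on $P$ before $h$. By (F1) it was unjoined when $h$ was dealt, since $O_2$ comes later. It is therefore covered by $h$, and remains unjoined, until the test.

Let $y$ be the lowest card of $O_1$. By the previous paragraph, the anchor of $y$ stays in $O_1$. The card of $O_1$ that landed on $K$ was joined by time $t$, since otherwise it would have covered $f$. So from time $t$ on, the anchor of $y$ is on a pile other than $K$. From the finish of the group until the test, this anchor is covered by a lid, and $y$ is never a top card.

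The head of $O_0$ is $y-1$. It is dealt in a clause group, after this finish, so it cannot be joined before the test.

**Claim 4.** *If $O$ is the occurrence at the selected site of a clause group, then the head of $O_0$ is joined before the test.*

This head was dealt on $P$ in step 3, after $h$ and before $t$. If it were unjoined at time $t$, it would cover $h$.

Now give each variable the truth value that makes the literal at its selected site false. By Claims 3 and 4, the selected occurrence of a clause cannot be an occurrence of a false literal. Every clause is thus satisfied. Together with the upper bound, this proves Theorem 1. ∎

## Proof: Spider Solitaire without a deck is NP-Hard

An ordering $v_1,\dots,v_N$ of the vertices of a graph has *separation at most $p$* if, for every $i$, at most $p$ of $v_1,\dots,v_i$ have a neighbor among $v_{i+1},\dots,v_N$. Given a graph and $p<N$, it is NP-complete to decide whether such an ordering exists. Indeed, the least possible $p$ equals the pathwidth [5], and the decision problem for pathwidth is NP-complete [6].

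Let $V$ now denote the vertex set, and put $g=p+1$. For $v\in V$, let $N[v]$ consist of $v$ and its neighbors. Introduce a further symbol $*$ with $N[*]=V$. We form the following chains of consecutive values in the first entry of the pack, each listed from lowest to highest.

- For each vertex, a one-card chain, its *floor*.
- For each vertex, a two-card chain, its *cap* and its *seat*.
- For each $v\in V\cup\{*\}$ and each $u\in N[v]$, a family of $g+1$ three-card chains of *type* $(u,v)$. Each consists of a *blocker*, a *signal* and a *stand*.

Arrange the chains in any order of value and follow each by one further value, its *separator*. The last separator is $n$. The piles are as follows, each listed from bottom to top.

**Vertex piles:** for each $u\in V$, the floor of $u$, all signals of types $(u,\cdot)$, and the cap of $u$.

**Seat piles:** for each $v\in V$, the seat of $v$ and all blockers of types $(\cdot,v)$.

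**Stand piles:** each stand alone.

**Big pile:** the other $k-1$ entries of the pack, each in increasing order, then the separators in decreasing order, then all blockers of types $(\cdot,*)$.

**Empty piles:** $g$ of them.

The task has polynomial size, and every card not at the bottom of a pile is mismatched. Say that a vertex is *opened* when its cap first moves.

**An ordering gives a solution.** Open the vertices in an order of separation at most $p$. To open $u$, move its cap to an empty pile, and then move each of its signals to its stand. As soon as all of $N[v]$ is open, move the blockers of types $(\cdot,v)$ onto their signals. If $v\ne *$, then also move the cap of $v$ onto its seat.

Just before a vertex is opened, the caps occupying the $g$ spare piles are those of open vertices with an unopened neighbor. There are at most $p$ of them, so an empty pile is available.

At the end, each chain is a run in a pile of its own. Move the lowest chain onto its separator, the enlarged run onto the next chain, and so on until the first suit is removed. Remove each remaining suit by moving its cards $n,n-1,\dots,1$ in turn to an initially empty pile.

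**A solution gives an ordering.** Follow a winning play up to the moment when a separator first becomes a top card. Until then no suit is removed, and a run can move only to an empty pile or onto the next card of its own chain.

In particular, floors, seats and stands always lie at the bottoms of piles, as does the bottom card of the big pile. Hence at most $g$ caps and blockers lie at the bottoms of piles at any time.

While $u$ is unopened, its signals are hidden. Any blocker of type $(u,v)$ that has moved must then lie at the bottom of a pile. There are $g+1$ such blockers, so at least one has not moved. Consequently the seat of $v$ stays hidden until all of $N[v]$ is open, and the separators stay hidden until every vertex is open.

Let $v_1,\dots,v_N$ be the order of opening, and consider the position just after $v_{i+1}$ is opened. Its cap is at the bottom of a pile. So is the cap of each $v_j$, $j\le i$, that has a neighbor among $v_{i+1},\dots,v_N$, because none of these seats has yet been a top card. There are therefore at most $g-1=p$ such vertices $v_j$, and the ordering has separation at most $p$. Together with the upper bound for $k=1$, this proves Theorem 2. ∎

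These results leave open the game of width two, and the game with several different suits when both the width and the deck height are fixed.
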